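\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\calA}{\mathcal A}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\q}{\boldsymbol q}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Causal Bandits: Short Proofs of the Simple Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattimore, Lattimore and Reid showed that a learner who exploits a causal model can achieve simple regret of order $\sqrt{m/T}$ up to logarithms, where $m$ may be far smaller than the number of actions.
We give short proofs of this guarantee for both of their algorithms, and of their lower bound.
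The proofs take expectations of pointwise inequalities, with no confidence level to tune.
They also remove the horizon $T$ from the logarithm in both upper bounds.
\end{abstract}

\section{Introduction}

An experiment often says something about interventions other than the one performed.
Suppose an engineer can fix one setting of a production line each day, while the others fluctuate and are recorded.
A day on which the pressure happens to be high tells her about the effect of raising the pressure, so she can save her experiments for the settings that rarely occur by themselves.
The causal bandit model of \citet{LLR16}, henceforth LLR, makes this precise.
Their main result bounds the simple regret in terms of a difficulty parameter $m$ that replaces the number of actions.
It comes in two forms, one for the parallel graph (their Theorem 1, with a lower bound in Theorem 2) and one for general graphs (their Theorem 3).

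\paragraph{Contributions}
We reprove all three theorems, keeping their numbering.

For the parallel graph (\S\ref{sec:parallel}), LLR use three lemmas: concentration of each estimated probability, a deviation bound uniform in the sample size, and a two-sided bound on the estimate $\hat m$ of $m$ for large $T$.
They then combine three failure events.
We replace this with one pigeonhole inequality, \eqref{eq:key}, which holds on every sample path and for every horizon.
The theorem follows by taking its expectation, and there is no need to show that $\hat m$ is close to $m$.

For general graphs (\S\ref{sec:general}), LLR bound the variance and the truncation bias separately, apply Bernstein's inequality to both tails, take a union bound and convert back to an expectation.
We use two elementary inequalities for the function $w\ind{w\le1}$, followed by Jensen's inequality.
No concentration theorem is needed.

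For the lower bound, the inequality $x\ge1+\log x$ takes the place of the hypothesis testing lemma cited by LLR.
The argument also covers $m\le5$, where their final factor $m/(2e)-1$ is negative.

\paragraph{Related Work}
The two-phase algorithm for the parallel graph has been extended to costly interventions and confounded graphs \citep{NPS21,MNS22,JEK24}, with bounds that keep the horizon in the logarithm.
\citet{Sen17} combine clipped importance weights with elimination to obtain gap-dependent bounds.
\citet{Eld24} bound the cumulative regret of a different algorithm, EXP4, in terms of a chi-squared capacity, with no $\log T$ in the leading term.

The closest relatives of our proof for general graphs are the analyses of off-policy selection by \citet{GNP24} and \citet{Sak24}.
They smooth the importance weights, treat the two tails separately, and reach high-probability bounds of the same shape as \eqref{eq:general}.
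We keep the hard truncation of LLR and need no lower tail at all.
Dominating the exponential of a truncated variable by a quadratic is an idea of \citet{Cat12}.

Our other tools are also standard.
Inequality \eqref{eq:max} is the usual bound on an expected maximum \citep[\S2.5]{BLM13}, and exponential moments of squared errors are familiar from PAC-Bayesian analysis \citep{McA99}.
The lower bound uses the environments of LLR, the averaging argument of \citet{Auer95}, and a special case of the Donsker--Varadhan change of measure, which we prove directly.

\section{Problem Setup}

A causal model consists of a known directed acyclic graph on finitely many finite-valued variables and a distribution that factorises over it.
One variable $Y\in\{0,1\}$ is the reward.
The learner has a set $\calA$ of $K$ actions, each an intervention on variables other than $Y$.
In each of $T$ rounds it chooses an action and then sees a fresh sample $(X_t,Y_t)$ of all variables under that intervention.
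Finally it recommends an action $\hat a$.
With $\mu_a=\E[Y\mid a]$ and $a^*$ a maximiser of $\mu_a$, the simple regret is
\[
R_T=\mu_{a^*}-\E\mu_{\hat a}\,.
\]

Both upper bounds use the following consequence of Jensen's inequality.
If there are at most $K$ random variables $Z_a$, arbitrarily dependent, and each has $\E e^{Z_a}\le c$, then
\begin{equation}\label{eq:max}
\E\max_a Z_a\le\log\E\max_a e^{Z_a}\le\log\sum_a\E e^{Z_a}\le\log(cK)\,.
\end{equation}

\section{Regret Bounds for Parallel Bandit}\label{sec:parallel}

Here the parents of $Y$ are $N\ge2$ independent variables $X_i\sim\operatorname{Bernoulli}(q_i)$, and $\P\{Y=1\mid X\}=r(X)$.
Neither $\q$ nor $r$ is known.
The $K=2N+1$ actions are the empty intervention $do()$ and all $do(X_i=x)$.
For $a=do(X_i=x)$ let $p_a=\P\{X_i=x\}$.
By independence, $\mu_a=\E[Y\mid X_i=x]$ whenever $p_a>0$.
Set $p_{do()}=1$ and
\begin{equation}\label{eq:m}
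m=m(\q)=\min\bigl\{\tau\in\{2,3,\dots\}:\text{at most $\tau$ actions have }p_a<1/\tau\bigr\}\,.
\end{equation}
Each variable contributes at most one action to this count, so the definition agrees with that of LLR, and $m\le N$.

As in LLR, the horizon is split into halves, $T=2n$ with $n\ge1$.
(For an odd horizon, discard one round.)
The average of an empty sample is taken to be $0$.

\begin{algo}[LLR, parallel graph]\label{alg:parallel}\leavevmode
\begin{enumerate}
\item Play $do()$ for $n$ rounds. For $a=do(X_i=x)$, let $T_a$ be the number of these rounds with $X_i=x$, and $\hat\mu_a$ their average reward. For $a=do()$ use all $n$ rounds.
\item Compute $\hat m$ from \eqref{eq:m} with $\hat p_a=T_a/n$ in place of $p_a$. Let $A=\{a:\hat p_a<1/\hat m\}$.
\item Play each $a\in A$ for $\lfloor n/|A|\rfloor$ rounds, and replace $\hat\mu_a$ by the average of these rewards.
\item Recommend a maximiser $\hat a$ of $\hat\mu_a$.
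\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:parallel}
For all $\q$, $r$ and $T=2n$, the regret of Algorithm \ref{alg:parallel} obeys
\[
R_T\le7\sqrt{\frac{m(\q)\log(7K)}{T}}\,.
\]
\end{theorem}

This implies the bound $O\bigl(\sqrt{(m/T)\log(NT/m)}\bigr)$ of LLR.
Indeed, if $T\ge m$ then $\log(7K)\le6\log N\le6\log(NT/m)$.
If $T<m$ then $(m/T)\log(NT/m)\ge\log2$, while $R_T\le1$.

The pseudocode in LLR has $\hat p_a\le1/\hat m$ in step 2.
Their proof relies on $|A|\le\hat m$, which only the strict inequality guarantees, and \citet{NPS21} also use the strict form.
The rate holds for the printed version too.
The extra argument for ties, which has no counterpart in LLR, is in \S\ref{sec:ties}.

\begin{theorem}\label{thm:lower}
Given any strategy, any $\q$ and any $T\ge1$, some reward function $r$ forces
\[
R_T\ge\frac1{100}\min\left\{1,\sqrt{\frac{m(\q)}{T}}\right\}\,.
\]
\end{theorem}

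The minimum with $1$, left implicit by LLR, is necessary because $R_T\le1$.
The two theorems are proved in \S\ref{sec:proof-parallel} and \S\ref{sec:proof-lower}.

\section{Regret Bounds for General Graphs}\label{sec:general}

Now let the graph be arbitrary.
Following LLR, assume the learner knows the distribution $P_a$ of the parents of $Y$ under each action $a$.
For a distribution $\eta$ on $\calA$ and a configuration $z$ of these parents, put
\[
Q(z)=\sum_a\eta_aP_a(z)\,,\qquad
R_a(z)=\frac{P_a(z)}{Q(z)}\,,\qquad
m(\eta)=\max_a\sum_{z:P_a(z)>0}P_a(z)R_a(z)\,.
\]
We suppose $m(\eta)<\infty$, since otherwise there is nothing to prove.
Thus $Q(z)>0$ whenever some $P_a(z)>0$.
Write $R_a(X_t)$ for $R_a$ evaluated at the parent configuration of round $t$.

\begin{algo}[LLR, general graph]\label{alg:general}
Fix $\eta$ and $B>0$. Play $T$ actions drawn independently from $\eta$, and recommend a maximiser $\hat a$ of
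\[
\hat\mu_a=\frac1T\sum_{t=1}^TY_tR_a(X_t)\ind{R_a(X_t)\le B}\,.
\]
\end{algo}

\begin{theorem}\label{thm:general}
For all $T\ge1$ and $B>0$, the regret of Algorithm \ref{alg:general} obeys
\begin{equation}\label{eq:general}
R_T\le\frac{2m(\eta)}{B}+\frac{B\log K}{T}\,.
\end{equation}
In particular, the choice $B=\sqrt{m(\eta)T/\log(2TK)}$ of LLR gives
\[
R_T\le3\sqrt{\frac{m(\eta)\log(2TK)}{T}}\,.
\]
\end{theorem}

We prove this in \S\ref{sec:proof-general}.
For $K\ge2$, taking $B=\sqrt{2m(\eta)T/\log K}$ in \eqref{eq:general} gives the smaller bound $\sqrt{8m(\eta)\log(K)/T}$.

\section{Discussion \& Future Work}

\paragraph{Dependent Causes}
The proof of Theorem \ref{thm:parallel} uses independence of the $X_i$ only through the identity $\mu_a=\E[Y\mid X_i=x]$.
It therefore applies unchanged to graphs without backdoor paths, where \citet{NPS21} observed that the algorithm still works.
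The argument for ties does use independence.

\paragraph{The Remaining Logarithm}
Theorems \ref{thm:parallel} and \ref{thm:lower} determine the minimax regret for each $\q$ to within a factor $O(\sqrt{\log N})$, uniformly in $T$.
Our arguments do not show how much of this factor is needed for a given $\q$.

{\small
\begin{thebibliography}{}

\bibitem[Auer et~al.(1995)]{Auer95}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (1995).
Gambling in a rigged casino: The adversarial multi-armed bandit problem. In \emph{FOCS}, pages 322--331.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Catoni(2012)]{Cat12}
Catoni, O. (2012).
Challenging the empirical mean and empirical variance: A deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4):1148--1185.

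\bibitem[Eldowa et~al.(2024)]{Eld24}
Eldowa, K., Cesa-Bianchi, N., Metelli, A.~M., and Restelli, M. (2024).
Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

\bibitem[Gabbianelli et~al.(2024)]{GNP24}
Gabbianelli, G., Neu, G., and Papini, M. (2024).
Importance-weighted offline learning done right. In \emph{ALT}. arXiv:2309.15771.

\bibitem[Hagerup and R\"ub(1990)]{HR90}
Hagerup, T. and R\"ub, C. (1990).
A guided tour of Chernoff bounds. \emph{Information Processing Letters}, 33(6):305--308.

\bibitem[Hoeffding(1963)]{Hoe63}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301):13--30.

\bibitem[Jamshidi et~al.(2024)]{JEK24}
Jamshidi, F., Etesami, J., and Kiyavash, N. (2024).
Confounded budgeted causal bandits. arXiv:2401.07578.

\bibitem[Lattimore et~al.(2016)]{LLR16}
Lattimore, F., Lattimore, T., and Reid, M.~D. (2016).
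Causal bandits: Learning good interventions via causal inference. In \emph{NIPS}, pages 1181--1189. arXiv:1606.03203.

\bibitem[Maiti et~al.(2022)]{MNS22}
Maiti, A., Nair, V., and Sinha, G. (2022).
A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. In \emph{UAI}. arXiv:2107.02772.

\bibitem[McAllester(1999)]{McA99}
McAllester, D. (1999).
PAC-Bayesian model averaging. In \emph{COLT}, pages 164--170.

\bibitem[Nair et~al.(2021)]{NPS21}
Nair, V., Patil, V., and Sinha, G. (2021).
Budgeted and non-budgeted causal bandits. In \emph{AISTATS}. arXiv:2012.07058.

\bibitem[Sakhi et~al.(2024)]{Sak24}
Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024).
Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In \emph{NeurIPS}. arXiv:2405.14335.

\bibitem[Sen et~al.(2017)]{Sen17}
Sen, R., Shanmugam, K., Dimakis, A.~G., and Shakkottai, S. (2017).
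Identifying best interventions through online importance sampling. In \emph{ICML}. arXiv:1701.02789.

\end{thebibliography}
}

\section{Proof of Theorem \ref{thm:parallel}}\label{sec:proof-parallel}

Let $n_a$ be the number of samples in the final estimate $\hat\mu_a$, and let $\Delta_a=|\hat\mu_a-\mu_a|\le1$.
Call an action $b\ne do()$ \emph{frequent} if $p_b\ge1/m$ and \emph{rare} otherwise.
By \eqref{eq:m}, at most $m$ actions are rare.
Define a target sample size and the largest shortfall from it by
\[
k=\frac{n}{2m}\,,\qquad D=\max\bigl(\{0\}\cup\{k-T_b:b\text{ frequent}\}\bigr)\,.
\]

\paragraph{A pointwise inequality}
We claim that $k-D\le2n/\hat m$.
This is clear if $\hat m\le m$.
Otherwise, by minimality of $\hat m$, more than $\hat m-1\ge m$ actions $b$ have $T_b<n/(\hat m-1)\le2n/\hat m$.
One of them is frequent and so has $k-D\le T_b$, which proves the claim.

Every action has $n_a+1\ge n/\hat m$.
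For $a\notin A$ this follows from the definition of $A$, and for $a\in A$ from $|A|\le\hat m$.
Hence $k\le2n_a+2+D$, and multiplying by $\Delta_a^2\le1$ gives
\begin{equation}\label{eq:key}
k\max_a\Delta_a^2\le2\max_an_a\Delta_a^2+2+D\,.
\end{equation}

\paragraph{Its expectation}
For frequent $b$, the binomial count $T_b$ satisfies
\[
\E e^{k-T_b}=e^k\bigl(1-(1-e^{-1})p_b\bigr)^n\le e^{k-np_b/2}\le1\,.
\]
So $\E D\le\log K$ by \eqref{eq:max}.

Next, if $\bar Y$ is the average of $j$ independent $\operatorname{Bernoulli}(\mu)$ variables, the inequality of \citet{Hoe63} states that $\P\{j(\bar Y-\mu)^2>u\}\le2e^{-2u}$ for $u\ge0$.
Therefore
\[
\E e^{j(\bar Y-\mu)^2}\le1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3\,,
\]
which also holds for $j=0$.
This applies to the first-phase estimate of $do()$, and to that of $do(X_i=x)$ after conditioning only on $X_{1,i},\dots,X_{n,i}$.
It applies to each second-phase estimate after conditioning on the first phase.
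The final estimate of an action is one of its at most two estimates, so $\E e^{n_a\Delta_a^2}\le3+3$.
By \eqref{eq:max},
\begin{equation}\label{eq:noise}
\E\max_an_a\Delta_a^2\le\log(6K)\,.
\end{equation}

The right side of \eqref{eq:key} thus has expectation at most $2\log(6K)+2+\log K\le3\log(7K)$.
Since $\hat a$ maximises $\hat\mu_a$ and $k=T/(4m)$,
\[
R_T\le2\,\E\max_a\Delta_a\le2\sqrt{\E\max_a\Delta_a^2}\le\sqrt{\frac{48m\log(7K)}{T}}\,.
\]
This proves Theorem \ref{thm:parallel}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof-lower}

At least $m$ variables have $\min\{q_i,1-q_i\}\le2/m$.
This is trivial for $m=2$, and for $m>2$ it holds because $\tau=m-1$ fails the condition in \eqref{eq:m}.
Relabel variables and values so that $q_i\le\min\{1/2,2/m\}$ for $i\le m$.

Let $\eps=\frac1{10}\min\{1,\sqrt{m/T}\}$.
Write $\P_0$ for the law of the whole interaction when $r=1/2$, and $\P_i$ for its law when $r(X)=1/2+\eps X_i$, where $1\le i\le m$.
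Under $\P_i$, the event $E_i=\{\hat a\ne do(X_i=1)\}$ costs at least $\eps/2$ in regret.
Only the reward probabilities differ between these laws, so
\[
\Lambda_i=\frac{d\P_i}{d\P_0}=\prod_{t=1}^T\bigl(1+2\eps X_{t,i}(2Y_t-1)\bigr)\,.
\]
Under $\P_0$ the reward $Y_t$ is a fair coin independent of $X_t$, whence
\[
\E_0\log\Lambda_i=\tfrac12\log(1-4\eps^2)\sum_t\E_0X_{t,i}\ge-4\eps^2\sum_t\E_0X_{t,i}\,.
\]
Apply $x\ge1+\log x$ to $x=(1+\mathbf 1_{E_i})\Lambda_i$ and take expectations under $\P_0$:
\[
\P_i(E_i)\ge\P_0(E_i)\log2-4\eps^2\sum_t\E_0X_{t,i}\,.
\]
At least $m-1\ge m/2$ of the events $E_i$ always occur.
Each action sets at most one variable, so $\sum_{i\le m}\E_0X_{t,i}\le1+\sum_{i\le m}q_i\le3$.
Averaging over $i$ gives
\[
\frac1m\sum_{i=1}^m\P_i(E_i)\ge\frac{\log2}{2}-\frac{12\eps^2T}{m}\ge\frac15\,.
\]
For some $i$ the regret is therefore at least $\eps/10$. \qed

\section{Proof of Theorem \ref{thm:general}}\label{sec:proof-general}

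Write $m=m(\eta)$ and $\psi(w)=w\ind{w\le1}$.
For all $w\ge0$,
\begin{equation}\label{eq:psi}
\psi(w)\ge w-w^2\qquad\text{and}\qquad e^{\psi(w)}\le1+w+w^2\,.
\end{equation}
Both are immediate for $w>1$, where $\psi(w)=0$.
For $w\le1$ the first is trivial, and the second follows from the exponential series because $\sum_{j\ge2}1/j!\le1$.

Fix $a$ and let $W_t=Y_tR_a(X_t)/B$.
These variables are independent and identically distributed, and $\hat\mu_a=(B/T)\sum_t\psi(W_t)$ because $Y_t\in\{0,1\}$.
The mean $r(z)$ of $Y$ given its parent configuration $z$ is the same under every action, so
\[
\E W_t=\frac1B\sum_zQ(z)R_a(z)r(z)=\frac{\mu_a}{B}\,,\qquad
\E W_t^2\le\frac1{B^2}\sum_zQ(z)R_a(z)^2\le\frac{m}{B^2}\,,
\]
with sums over the support of $Q$.
Taking expectations in \eqref{eq:psi} and using independence,
\[
\E\hat\mu_a\ge\mu_a-\frac mB\,,\qquad
\E e^{T\hat\mu_a/B}\le\Bigl(1+\frac{\mu_a}{B}+\frac m{B^2}\Bigr)^T\le e^{T(\mu_a+m/B)/B}\,.
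\]
Use the first bound for $a^*$.
By the second, \eqref{eq:max} applies with $Z_a=(T/B)(\hat\mu_a-\mu_a-m/B)$ and $c=1$.
Together they give
\[
\mu_{a^*}-\frac mB\le\E\hat\mu_{a^*}\le\E\hat\mu_{\hat a}
\le\E\mu_{\hat a}+\E\max_a(\hat\mu_a-\mu_a)
\le\E\mu_{\hat a}+\frac mB+\frac{B\log K}{T}\,.
\]
This is \eqref{eq:general}.
The second statement follows on substituting $B$ and using $\log K\le\log(2TK)$. \qed

\section{Ties at the Threshold}\label{sec:ties}

The proofs above do not depend on this section.
It treats Algorithm \ref{alg:parallel} with the weak inequality printed in LLR, for which $|A|$ can exceed $\hat m$.
For example, if every variable equals $1$ in exactly half of the first-phase rounds, then $\hat m=2$ and $|A|=2N$.
The remedy is that a count is not much more likely to land on the threshold than just below it.

\begin{proposition}
If step 2 of Algorithm \ref{alg:parallel} uses $A=\{a:\hat p_a\le1/\hat m\}$, then $R_T\le18\sqrt{mL/T}$, where $L=\log(17K)$.
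\end{proposition}

\begin{proof}
Keep the notation of \S\ref{sec:proof-parallel}.
Let $G$ be the event that $T_b\ge\frac34np_b$ for every frequent $b$, and let $u=T/(64m)$.
The Chernoff bound $\P\{\operatorname{Bin}(n,p)<\frac34np\}\le e^{-np/32}$ \citep{HR90} gives $\P(G^c)\le Ke^{-u}$.
On $G$ only rare actions can have $\hat p_b<1/(2m)$, so $\hat m\le2m$.

Fix a frequent action $a=do(X_i=x)$.
Let $\rho_a(s)$ count the actions $b=do(X_j=y)$ with $j\ne i$ and $T_b<s$.
The function $\rho_a$ is independent of $T_a$.
If $G$ holds and $a\in A$, then $s=T_a$ satisfies $\frac34np_a\le s\le n/2$ and $\rho_a(s)\le\hat m\le2m$.
If an integer $s$ lies in this range, then $s\ge1$ and $p_a\le2/3$, so
\[
\frac{\P\{T_a=s\}}{\P\{T_a=s-1\}}=\frac{(n-s+1)p_a}{s(1-p_a)}\le4\,.
\]
Summing over such $s$ and using independence,
\[
\P\{G,\ a\in A\}\le4\sum_s\P\{T_a=s-1\}\P\{\rho_a(s)\le2m\}\le4\P(H_a)\,,
\]
where $H_a=\{T_a<n/2,\ \rho_a(T_a+1)\le2m\}$.
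At most $2m+1$ of the events $H_a$ occur at once.
Indeed, the actions concerned set distinct variables, and one with the largest $T_a$ counts all the others in $\rho_a(T_a+1)$.
Since at most $m$ actions are rare and $do()\notin A$, the variable $M=\max\{\hat m,|A|\}$ satisfies
\[
\E[M\mathbf 1_G]\le2m+4(2m+1)\le12m\,.
\]

Every action has $n_a+1\ge n/M$, so $\max_a\Delta_a^2\le MV/n$ with $V=\max_a(n_a+1)\Delta_a^2$.
The proof of \eqref{eq:noise} is valid for any $A$ determined by the first phase, so $\E V\le1+\log(6K)\le L$.
By Cauchy--Schwarz,
\[
R_T\le\P(G^c)+2\sqrt{\E[M\mathbf 1_G]\,\E V/n}\le e^{L-u}+10\sqrt{mL/T}\,.
\]
If $u\le L$, the claimed bound exceeds $1$ and is trivial.
Otherwise, since $xe^{-x}$ decreases for $x\ge1$, we have $e^{L-u}\le L/u\le\sqrt{L/u}=8\sqrt{mL/T}$.
\end{proof}

\end{document}
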